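\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\dig}[1]{\langle #1\rangle}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Few 3-cycles, far from 3-concordant:\\ an exponential lower bound for ranking systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a ranking system each of $n$ objects ranks all the others. The system is concordant if it comes from a metric, and 3-concordant if no three objects have cyclic preferences. Darling, Grilliette and Logan adopt 3-concordance as the preferred hypothesis for rank-based linkage, because it is a local condition and defines a sheaf. We show that the approximate form of this local-to-global principle carries an exponential loss. For every $0<\eps\le 2^{-19}$ and all sufficiently large $n$, we construct a ranking system in which at most a fraction $2^{-\eps^{-1/30}/4}$ of the triples are cyclic, yet which disagrees with every 3-concordant system on at least a fraction $\eps$ of its triplet comparisons. Consequently, for large $n$, any randomized adaptive algorithm that tells 3-concordant systems from those $\eps$-far from 3-concordant needs $2^{\Omega(\eps^{-1/30})}$ comparisons. The same task for full concordance needs only $O(\eps^{-2}\log^3(1/\eps))$. The construction repeatedly turns a comparison of two integers into a logical consequence of twelve comparisons of integers with about half as many digits. The results concern complete rankings, and are asymptotic in $\eps$.
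\end{abstract}

{\small
\noindent\textbf{Keywords:} ranking system, triplet comparison, removal lemma, property testing, sheaf\\
\textbf{MSC class:} Primary: 05C35; Secondary: 05C20, 68Q17, 62H30
}

\setcounter{tocdepth}{1}
\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\subsection{Data science motivation}\label{s:motivation}
Rank-based linkage \cite{dgl} clusters objects using only statements of the form ``$x$ regards $y$ as closer than $z$''. Its authors prefer inputs which are 3-concordant. Three points in their account make this hypothesis attractive.
\begin{enumerate}
\item[(a)] It is \emph{local}: the 3-concordant orientations form a sheaf \cite[Section 3.5]{dgl}.
\item[(b)] It appears \emph{forgiving}: a small number of cyclic triples is regarded as tolerable \cite[Section 2.8]{dgl}.
\item[(c)] It appears \emph{cheap}: it is said to take much less work to verify than full concordance \cite[Section 3.6]{dgl}.
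\end{enumerate}
Real data will seldom be exactly 3-concordant. The natural improvement of (a), which would also give a structural reason for (b), is a theorem that a system with few cyclic triples is a small perturbation of a 3-concordant one. We show how weak any such theorem has to be. We also show that the comparison in (c) goes the other way.

\subsection{Ranking systems and their triangles}
We use the terminology of \cite{bar,dgl}. A \textbf{ranking system} $T$ on a set $S$ of $n\ge4$ objects assigns to each $x\in S$ a total order $\prec_x$ on $S\setminus\{x\}$. It orients the line graph of the complete graph on $S$ by the rule
\[
xy\rightarrow xz \quad\Longleftrightarrow\quad y\prec_x z .
\]
An edge $\{xy,xz\}$ of this line graph is a \textbf{comparison}, based at $x$. There are $\binom n2(n-2)$ comparisons.

Three objects span a \textbf{voter triangle} $\{xy,yz,zx\}$, which is \textbf{cyclic} if it is a directed 3-cycle. The other triangles $\{xy,xy',xy''\}$ of the line graph, the \textbf{enforcers}, are acyclic because $\prec_x$ is transitive. The system is \textbf{3-concordant} if no voter triangle is cyclic, and \textbf{concordant} if the line graph has no directed cycle at all. The concordant systems are exactly those induced by metrics \cite[Lemma 5.5]{bar}.

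\subsection{Two measures of failure}
\begin{defn}\label{d:far}
Let $\cyc(T)$ be the fraction of the $\binom n3$ voter triangles which are cyclic in $T$. Let $\dist(T,T')$ be the fraction of comparisons which $T$ and $T'$ orient differently. Say that $T$ is \textbf{$\eps$-far} from a property if $\dist(T,T')\ge\eps$ for every ranking system $T'$ on $S$ with that property. Put
\[
\delta(\eps):=\liminf_{n\to\infty}\ \min\{\cyc(T): |S|=n,\ T\text{ is $\eps$-far from 3-concordant}\},
\]
where the minimum of the empty set is $1$.
\end{defn}

A qualitative stability theorem is already available: $\delta(\eps)>0$ for every $\eps>0$. Indeed, being a 3-concordant ranking system is a hereditary property of a ternary relation. Austin and Tao \cite[Theorem 1.5]{at} therefore supply $m$ and $\eta>0$, depending only on $\eps$, with the following property. If $n\ge m$ and at most a fraction $\eta$ of the $m$-subsets of $S$ contain a cyclic triangle, then $T$ agrees with a 3-concordant system on all but a fraction $\eps/2$ of the triples. Hence $\delta(\eps)\ge\eta/m^3$. The question is how fast $\delta(\eps)$ tends to zero.

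\subsection{Goal and outline}
Our main result is Theorem \ref{th:main}, which gives
\begin{equation}\label{e:main}
\delta(\eps)\le 2^{-\eps^{-1/30}/4},\qquad 0<\eps\le2^{-19}.
\end{equation}
Thus no polynomial, or even quasi-polynomial, stability theorem holds. We have not optimized the constants, and the bound is strong only for very small $\eps$.
\begin{enumerate}
\item[(a)] Section \ref{s:skeleton} sets up the language in which the example is built.
\item[(b)] Section \ref{s:fan} contains the recursive step, called a fan.
\item[(c)] Section \ref{s:example} iterates the step, proves \eqref{e:main}, and interprets the result for sheaves and for nearest neighbor digraphs.
\item[(d)] Section \ref{s:testing} shows that testing 3-concordance takes exponentially many comparisons, while testing concordance takes polynomially many. It ends with open problems.
\end{enumerate}

\subsection{Related literature}
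The positivity of $\delta(\eps)$ is an analogue of the triangle removal lemma of Ruzsa and Szemer\'edi \cite{rs}. Using Behrend's progression-free sets \cite{beh}, they found graphs which are $\eps$-far from triangle-free and have triangle density $\eps^{c\log(1/\eps)}$. To our knowledge the best published examples for triangles are still of this quasi-polynomial type, while the bound in the other direction is a tower of height $O(\log(1/\eps))$, due to Fox \cite{fox}. Gishboliner and Shapira \cite{gs} survey the area, and a recent preprint \cite{oai} rules out polynomial removal for ordered binary matrices.

Like Behrend, we work with the digits of an integer. His method loses a constant factor in $\eps$ for each digit. Ours loses a constant factor each time the number of digits doubles. The gain comes from transitivity of the orders $\prec_x$, so we obtain nothing new about triangles in graphs. Transitivity on its own causes no such loss: a tournament which is $\eps$-far from transitive has $\Omega(\eps^2n^3)$ cyclic triangles \cite{fs}.

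We know of no earlier quantitative bound on $\delta(\eps)$. The two deductions in Section \ref{s:testing} adapt arguments of Bender and Ron \cite{br} and of Alon and Shapira \cite{as}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Skeletons, gauges and probes}\label{s:skeleton}

\subsection{Overview}
Start with three sets of objects labelled by integers below $N$, arranged so that a voter triangle is cyclic exactly when one label is the sum of the other two. Cyclic triangles are then rare. They are also easy to repair, since each is made of three comparisons between tied numbers, and ties are rare.

We add objects, without adding cyclic triangles, so that the repair becomes expensive. In any 3-concordant system there are two rules of inference, one for each kind of triangle:
\begin{align}
xy\rightarrow yz\rightarrow zx\quad&\Longrightarrow\quad xy\rightarrow zx, \label{e:voter}\\
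xy\rightarrow xy'\rightarrow xy''\quad&\Longrightarrow\quad xy\rightarrow xy''. \label{e:enforcer}
\end{align}
Through these rules, a tied comparison of numbers of size $N$ will follow from twelve tied comparisons of numbers of size $8\sqrt N$. After about $\log_2\log_2 N$ rounds the numbers are bounded, and ties are common. Everything else deteriorates by a constant factor per round, hence by a power of $\log N$ in total.

\subsection{Skeletons}
Throughout, $w$ is a large integer. All objects carry a fixed numbering, which is used to break ties.

\begin{defn}\label{d:skeleton}
A \textbf{skeleton} is a finite graph whose vertices, called \textbf{classes}, are disjoint sets of $w$ objects each, together with a \textbf{list} for every object. The list of an object $p$ in class $P$ is a total order $\prec_p$ on the union of the classes adjacent to $P$. We require:
\begin{enumerate}
\item[(U)] If $A$ is adjacent to $P$, all objects of $P$ order $A$ in the same way. Call this \emph{$P$'s order on $A$}.
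\end{enumerate}
A voter triangle is \textbf{visible} if its objects lie in three pairwise adjacent classes.
\end{defn}

Different objects of $P$ may interleave two adjacent classes differently. The lists orient every visible triangle, and the other triangles can be ignored.

\begin{lem}[Completion]\label{l:complete}
Let $S$ be a finite set containing all classes of a skeleton. The lists extend to a ranking system on $S$ in which every cyclic voter triangle is visible.
\end{lem}

\begin{proof}
Let each object rank its list first, and then all remaining objects by number. Objects outside the classes have empty lists. Call a pair of objects \emph{joined} if they lie in adjacent classes. No arc of the line graph leads from an unjoined pair to a joined pair. So the three pairs of a cyclic triangle are all joined or all unjoined. If they are all unjoined, the pair formed by the two lowest-numbered objects is a source of the triangle, which is therefore not cyclic.
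\end{proof}

An \textbf{extension} of a skeleton adds new classes, adds edges which each have a new endpoint, and inserts objects into lists without reordering old entries. Old visible triangles keep their orientations. Insertions are made as follows.

\begin{lem}[Insertion]\label{l:insert}
Let $Y\subseteq X$, and let $Z$ be disjoint from $X$, all finite. Total orders on $X$ and on $Y\cup Z$ which agree on $Y$ have a common extension to $X\cup Z$.
\end{lem}

\begin{proof}
Take each maximal run of elements of $Z$ in the second order. Place it in the first order directly after the element of $Y$ which precedes it, or at the front if there is none.
\end{proof}

\subsection{Gauges}
\begin{defn}\label{d:gauge}
A \textbf{gauge} $(P;A,B)$ of \textbf{width} $N$ consists of a class $P$, two distinct classes $A,B$ adjacent to $P$, and functions
\[
\alpha:P\to\Z,\qquad \beta:A\to\Z,\qquad \gamma:B\to\Z,
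\]
all of absolute value less than $N$, with two properties.
\begin{enumerate}
\item[(G1)] Give $a\in A$ the \emph{key} $\beta(a)$ at $p$, and $b\in B$ the key $\alpha(p)+\gamma(b)$. Every $p\in P$ lists $A\cup B$ in nondecreasing order of key, with objects of $A$ first among equal keys.
\item[(G2)] At least one of $\beta,\gamma$ takes no value more than $16w/N$ times.
\end{enumerate}
The \textbf{gap} of a triple $(p,a,b)$ is $\alpha(p)+\gamma(b)-\beta(a)$.
\end{defn}

By (G1), $a\prec_p b$ exactly when the gap is nonnegative. A gauge remains a gauge in every extension of the skeleton.

\subsection{Probes}
To prove that a system is far from 3-concordant, we shall exhibit a random contradiction in which no single comparison is used too often.

\begin{defn}\label{d:probe}
A \textbf{probe} is a random choice of one object $X_P$ from every class $P$. The choices need not be independent.
\begin{enumerate}
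\item[(i)] An edge $PA$ of the skeleton has \textbf{load} at most $D$ if $\Pr[X_P=p,\ X_A=a]\le D/w^2$ for all $p\in P$ and $a\in A$. A gauge $(P;A,B)$ has load at most $D$ if both $PA$ and $PB$ do.
\item[(ii)] The probe is \textbf{tight} for the gauge if $(X_P,X_A,X_B)$ always has gap zero.
\item[(iii)] A ranking system $T'$, with orders $\prec'$, \textbf{obeys} the gauge at an outcome of the probe if $X_A\prec'_{X_P}X_B$.
\end{enumerate}
\end{defn}

When a skeleton is extended, we extend the probe without changing the joint law of its old coordinates. Old loads and tightness are unaffected.

\subsection{The initial triangle}
\begin{lem}\label{l:root}
Suppose $N$ divides $w$. There is a skeleton on three pairwise adjacent classes, with three gauges of width $N$ and a probe, such that:
\begin{enumerate}
\item[(a)] each pair of objects lies in at most $w/N$ cyclic visible triangles;
\item[(b)] the probe is tight for the three gauges, and each has load at most $2$;
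\item[(c)] no 3-concordant system obeys all three gauges at any outcome.
\end{enumerate}
\end{lem}

\begin{proof}
Call the classes $C_1,C_2,C_3$. Let $\xi$ take each value $0,\dots,N-1$ on $w/N$ objects of each class. For $x\in C_1$, $y\in C_2$, $z\in C_3$ put $G=\xi(z)-\xi(x)-\xi(y)$. Define the lists by (G1), breaking ties within a class by number, for the following gauges.
\[
\begin{array}{c|ccc|c|c}
\text{gauge}&\alpha&\beta&\gamma&\text{gap}&\text{arc when gap}\ge0\\ \hline
(C_2;C_1,C_3)&-\xi&\xi&\xi&G&xy\rightarrow yz\\
(C_3;C_2,C_1)&\xi&\xi&-\xi&G&yz\rightarrow zx\\
(C_1;C_3,C_2)&\xi&\xi&\xi&-G&zx\rightarrow xy
\end{array}
\]
Conditions (U) and (G2) hold. The triangle is cyclic when all three gaps are nonnegative or all three are negative, that is, exactly when $G=0$. Two of the three values of $\xi$ then determine the third, which proves (a).

The number of triples with $G=0$ is $\frac12N(N+1)(w/N)^3\ge w^3/(2N)$. Let the probe be uniform on them. It is tight, and by (a) it contains a given pair with probability at most $2/w^2$. This proves (b). A system obeying all three gauges contains the three arcs in the last column, which proves (c).
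\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The fan: halving the number of digits}\label{s:fan}

\subsection{Setting}\label{s:setting}
Throughout this section fix a gauge $(P;A,B)$ of width $N=R^2$, where $R$ is a positive integer, with functions $\alpha,\beta,\gamma$. Fix also a probe which is tight for it and gives it load at most $D$. Assume
\begin{equation}\label{e:w}
128N\text{ divides }w,\qquad w\ge R^5 .
\end{equation}
Put $M_0=A$ and $M_6=B$. Add five new classes $M_1,\dots,M_5$, the \emph{spokes} $PM_i$ for $1\le i\le5$, and the \emph{rim edges} $M_{i-1}M_i$ for $1\le i\le6$, as in Figure \ref{f:fan}. The neighbors of a new class $M_i$ are $P$, $M_{i-1}$ and $M_{i+1}$, and the last two are not adjacent. So the only new triangles of classes are the six triangles $PM_{i-1}M_i$.

\begin{figure}[t]
\caption{\textbf{A fan on the gauge $(P;A,B)$: }\textit{Thick edges are old and thin edges are new. In each of the six triangles, $P$ makes a two-digit comparison, and each of the other two classes checks one of the digits.}}
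\label{f:fan}
\begin{center}
\begin{tikzpicture}[every node/.style={circle,draw,inner sep=1pt,minimum size=8mm}]
\node (P) at (0,0) {$P$};
\node (M0) at (180:2.6) {$A$};
\node (M1) at (150:2.6) {$M_1$};
\node (M2) at (120:2.6) {$M_2$};
\node (M3) at (90:2.6) {$M_3$};
\node (M4) at (60:2.6) {$M_4$};
\node (M5) at (30:2.6) {$M_5$};
\node (M6) at (0:2.6) {$B$};
\draw[very thick] (M0)--(P)--(M6);
\foreach \i in {1,...,5} {\draw (P)--(M\i);}
\draw (M0)--(M1)--(M2)--(M3)--(M4)--(M5)--(M6);
\end{tikzpicture}
\end{center}
\end{figure}

For an integer $k$ write $\dig{k}=(\lfloor k/R\rfloor,\ k\bmod R)\in\Z^2$ for its high and low digits. Define $\pi:\Z^2\to\Z$ by $\pi(k_1,k_2)=Rk_1+k_2$, so that $\pi\dig{k}=k$. Write $\dig{\alpha}=(\alpha_1,\alpha_2)$. Then $-R\le\alpha_1<R$ and $0\le\alpha_2<R$.

\subsection{Splitting the shift $\alpha$ into monotone pieces}
By (U), a class $M_i$ has just one order on $P$. It can check a digit depending on $p$ only if that digit is monotone in this order. We must therefore write $\dig{\alpha}$ as a sum of monotone pieces.

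The \textbf{staircase} of a total order on $P$ is the function obtained by cutting $P$ into $R$ consecutive blocks of size $w/R$, and giving them the values $0,\dots,R-1$ in turn. Define seven functions on $P$, and the orders of the new classes on $P$, as follows.
\begin{enumerate}
\item[(a)] Let $f$ and $g$ be the staircases of $A$'s order on $P$ and $B$'s order on $P$.
\item[(b)] Let $M_2$ order $P$ by nondecreasing $\alpha_1+f-g$. Let $u$ be the staircase of this order, and put $u'=u+\alpha_1+f-g$.
\item[(c)] Let $M_4$ order $P$ by nondecreasing $\alpha_2$. Let $v$ be the staircase of this order, and put $v'=v+\alpha_2$.
\item[(d)] Partition $P$ into cells according to the value of $(f,g,u,v)$. On each cell, let $h$ take the values $0,\dots,R-1$ as evenly as possible. Let $M_1$, $M_3$ and $M_5$ order $P$ by nondecreasing $h$.
\end{enumerate}
Table \ref{t:increments} defines increments $\bd_i:P\to\Z^2$, and lists their partial sums $\lambda_i=\bd_1+\dots+\bd_i$. Put $\lambda_0=0$. Observe that $\lambda_6=\dig{\alpha}$, and that every entry in the table has absolute value less than $3R$.

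\begin{table}[ht]
\centering
$\begin{array}{c|c|cc|c}
i&\bd_i&\varphi_i&\psi_i&\lambda_i\\ \hline
1&(-f,\ h)&f&h&(-f,\ h)\\
2&(u',\ -h)&h&u'&(\alpha_1-g+u,\ 0)\\
3&(-u,\ h)&u&h&(\alpha_1-g,\ h)\\
4&(-h,\ v')&h&v'&(\alpha_1-g-h,\ \alpha_2+v+h)\\
5&(h,\ -v)&v&h&(\alpha_1-g,\ \alpha_2+h)\\
6&(g,\ -h)&h&g&(\alpha_1,\ \alpha_2)
\end{array}$
\caption{\textit{Increments around the fan. One coordinate of $\bd_i$ is $-\varphi_i$ and the other is $\psi_i$.}}
\label{t:increments}
\end{table}

\begin{lem}\label{l:increments}
For $1\le i\le 6$:
\begin{enumerate}
\item[(i)] $\varphi_i$ is nondecreasing in $M_{i-1}$'s order on $P$, and $\psi_i$ is nondecreasing in $M_i$'s order on $P$;
\item[(ii)] neither $\varphi_i$ nor $\psi_i$ takes any value more than $2w/R$ times;
\item[(iii)] $\bd_i$ takes no value more than $2w/N$ times.
\end{enumerate}
\end{lem}

\begin{proof}
Both $u$ and $u'-u$ are nondecreasing in $M_2$'s order. Hence so is $u'$, and two objects with the same value of $u'$ have the same value of $u$. The same holds for $v$ and $v'$ in $M_4$'s order. Now (i) can be read from the table. Also each of $f,g,u,u',v,v'$ takes no value more than $w/R$ times.

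A level set of any one of $f,g,u,v$ has $w/R$ objects and consists of at most $R^3$ cells. So the number of its objects with a given value of $h$ is at most
\[
w/R^2+R^3\le 2w/N,
\]
by \eqref{e:w}. The value of $\bd_i$ determines $h$ and one of $f,g,u,v$, which proves (iii). Summing over the $R$ level sets of $f$ shows that $h$ takes no value more than $2w/R$ times, which completes (ii).
\end{proof}

\subsection{Labels and lists}
Give each object $m$ of a new class a \textbf{label}
\[
(\bs(m),c(m))\in\{-4R,\dots,4R-1\}^2\times\{0,1\}.
\]
There are $128N$ labels, and we use each of them $w/(128N)$ times in each new class. The bit $c(m)$ will record a carry. Put
\[
\bt(m)=\bs(m)-c(m)\,(1,-R).
\]
On the old classes put $\bs(a)=\bt(a)=\dig{\beta(a)}$ and $\bs(b)=\bt(b)=\dig{\gamma(b)}$. In all cases $\pi\bt=\pi\bs$, and the coordinates of $\bs$ and $\bt$ have absolute value at most $5R$.

For $p\in P$, $m\in M_{i-1}$ and $m'\in M_i$, define
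\begin{equation}\label{e:Delta}
\Delta_i=\Delta_i(p,m,m')=\bs(m')-\bt(m)+\bd_i(p)\in\Z^2 .
\end{equation}
When discussing triangle $i$, a superscript $-$ on a vector denotes the coordinate in which $\bd_i$ has the entry $-\varphi_i$. A superscript $+$ denotes the other coordinate.

\medskip\noindent\textbf{Lists in $P$. }
At $p\in P$, give $m\in M_i$ the key
\[
\kappa_p(m)=\pi\bigl(\bs(m)+\lambda_i(p)\bigr),\qquad 0\le i\le6 .
\]
On $A$ and $B$ these are the keys of (G1), since $\lambda_0=0$ and $\lambda_6=\dig\alpha$. Order $M_0\cup\dots\cup M_6$ by key, and among equal keys by the index $i$. Break remaining ties by the old order within $A$ and $B$, and by number within a new class. This order agrees with the old list of $p$ on $A\cup B$, so Lemma \ref{l:insert} merges the two. For $m\in M_{i-1}$ and $m'\in M_i$ we have $\kappa_p(m')-\kappa_p(m)=\pi\Delta_i$, and therefore
\begin{equation}\label{e:hub}
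pm\rightarrow pm'\quad\Longleftrightarrow\quad\pi\Delta_i\ge0 .
\end{equation}

\medskip\noindent\textbf{Lists on the rim. }
The list of a new object starts as its class's order on $P$. For $i=1,\dots,6$ we create two gauges:
\begin{equation}\label{e:children}
\begin{array}{c|ccc|c}
\text{gauge}&\text{role of }\alpha&\text{role of }\beta&\text{role of }\gamma&\text{gap}\\ \hline
(M_{i-1};P,M_i)&-\bt^-&\varphi_i&\bs^-&\Delta_i^-\\
(M_i;M_{i-1},P)&\bs^+&\bt^+&\psi_i&\Delta_i^+
\end{array}
\end{equation}
For the first, every $m\in M_{i-1}$ already lists $P$ in nondecreasing order of $\varphi_i$, by Lemma \ref{l:increments}(i). So Lemma \ref{l:insert} lets us insert $M_i$ in its list as (G1) demands, with ties within $M_i$ broken by number. For the second, insert $M_{i-1}$ in the list of every $m'\in M_i$ in the same way, using the monotonicity of $\psi_i$. The result is
\begin{equation}\label{e:rim}
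pm\rightarrow mm'\ \Longleftrightarrow\ \Delta_i^-\ge0,
\qquad\qquad
mm'\rightarrow pm'\ \Longleftrightarrow\ \Delta_i^+\ge0 .
\end{equation}

\begin{lem}\label{l:nocycle}
These lists form an extension of the skeleton, in which \eqref{e:children} gives twelve gauges of width $8R$. No new visible triangle is cyclic.
\end{lem}

\begin{proof}
Each class is inserted into a given list at most once. The keys of an inserted class depend on the owner of the list only through an additive constant, so (U) holds. Condition (G1) holds by construction. All functions in \eqref{e:children} have absolute value less than $8R$. Since $2w/R=16w/(8R)$, Lemma \ref{l:increments}(ii) gives (G2).

A new visible triangle has objects $p\in P$, $m\in M_{i-1}$, $m'\in M_i$. By \eqref{e:hub} and \eqref{e:rim}, it is cyclic in only two cases: both coordinates of $\Delta_i$ are nonnegative and $\pi\Delta_i<0$, or both are negative and $\pi\Delta_i\ge0$. Neither can occur, because $\pi$ has positive coefficients.
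\end{proof}

\subsection{Extending the probe}
Suppose the old probe has chosen $p\in P$, $a\in A$, $b\in B$. Tightness means $\beta(a)=\alpha(p)+\gamma(b)$. Hence
\begin{equation}\label{e:carry}
\dig{\beta(a)}=\dig{\alpha(p)}+\dig{\gamma(b)}+c^*(1,-R),
\end{equation}
where $c^*\in\{0,1\}$ is the carry from the low digits. For $1\le i\le5$ choose $X_{M_i}$ uniformly among the objects $m\in M_i$ with
\begin{equation}\label{e:choice}
\bs(m)=\dig{\beta(a)}-\lambda_i(p),\qquad
c(m)=\begin{cases}0&i\le4,\\ c^*&i=5.\end{cases}
\end{equation}
These labels exist, since the coordinates of $\dig{\beta(a)}-\lambda_i(p)$ have absolute value less than $4R$. Make the five choices independently, given the old probe.

\begin{lem}\label{l:load}
The extended probe is tight for the twelve gauges \eqref{e:children}, and each of them has load at most $2^{19}D$.
\end{lem}

\begin{proof}
For $i\le5$, substituting \eqref{e:choice} in \eqref{e:Delta} gives $\Delta_i=-\lambda_i+\lambda_{i-1}+\bd_i=0$. For $i=6$ it gives
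\[
\Delta_6=\dig{\gamma(b)}-\dig{\beta(a)}+\lambda_5(p)+c^*(1,-R)+\bd_6(p),
\]
which vanishes by \eqref{e:carry}. This proves tightness.

The edges of the twelve gauges are $PA$, $PB$, the spokes and the rim edges. The first two have load at most $D$. For the others we use the following fact: given all other coordinates of the probe, the coordinate in a new class takes any particular value with probability at most $128N/w$.

\emph{Spokes.} The event $\{X_P=p,\ X_{M_i}=m\}$ requires both $\beta(X_A)=\kappa_p(m)$ and $\gamma(X_B)=\kappa_p(m)-\alpha(p)$. By (G2), one of these equations confines $X_A$ or $X_B$ to a set of at most $16w/N$ objects. So the event has probability at most
\[
\frac{16w}{N}\cdot\frac{D}{w^2}\cdot\frac{128N}{w}=\frac{2^{11}D}{w^2}.
\]

\emph{Rim edges.} Since $\Delta_i=0$, the event $\{X_{M_{i-1}}=m,\ X_{M_i}=m'\}$ requires $\bd_i(X_P)=\bt(m)-\bs(m')$. By Lemma \ref{l:increments}(iii), this leaves at most $2w/N$ values for $X_P$. One end of the rim edge is a new class. The edge from $P$ to the other end has load at most $2^{11}D$. So the event has probability at most
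\[
\frac{2w}{N}\cdot\frac{2^{11}D}{w^2}\cdot\frac{128N}{w}=\frac{2^{19}D}{w^2}.\qedhere
\]
\end{proof}

\begin{rem}
The factor $2^{19}$ does not depend on $N$. This is the purpose of the classes $M_1,M_3,M_5$: the function $h$ makes every increment $\bd_i$ spread over at least $N/2$ values. The classes $M_2$ and $M_4$ account for the two digits of $\alpha$.
\end{rem}

\subsection{The fan forces the comparison}
\begin{lem}\label{l:force}
Let $T'$ be any 3-concordant ranking system on a set containing the classes. If $T'$ obeys the twelve gauges \eqref{e:children} at an outcome of the probe, then it obeys $(P;A,B)$ at that outcome.
\end{lem}

\begin{proof}
Write $p=X_P$ and $m_i=X_{M_i}$. For each $i$, the system $T'$ has arcs $pm_{i-1}\rightarrow m_{i-1}m_i\rightarrow pm_i$. Rule \eqref{e:voter} gives $pm_{i-1}\rightarrow pm_i$. Rule \eqref{e:enforcer} then gives $pm_0\rightarrow pm_6$.
\end{proof}

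%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A ranking system which is hard to repair}\label{s:example}

\subsection{Iterating the fan}
Fix an integer $\ell\ge0$, and put
\[
N_j=64\cdot2^{2^j},\qquad 0\le j\le\ell .
\]
Then $N_0=128$. For $j\ge1$ the number $N_j$ is a square, and $8\sqrt{N_j}=N_{j-1}$. Let $w$ be a positive multiple of $N_\ell^3$, so that \eqref{e:w} holds for each of $N_1,\dots,N_\ell$.

Begin with Lemma \ref{l:root} for $N=N_\ell$. In the first round, attach a fan to each of its three gauges, one after another. In each later round, attach a fan to each gauge created in the round before. Every fan has its own five new classes.

After $\ell$ rounds we have $3\cdot12^\ell$ \textbf{final gauges}, of width $128$. The probe is tight for them. The bound of Lemma \ref{l:load} depends only on the load of the parent gauge, so each final gauge has load at most
\[
D=2^{19\ell+1}.
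\]

\subsection{Anchors}
For each final gauge $(P;A,B)$, add one more class $Z$, adjacent only to $P$. This creates no visible triangle. Let $\zeta$ take each value $-128,\dots,127$ on $w/256$ objects of $Z$.

Objects of $Z$ list $P$ by number. Insert $Z$ in the list of every $p\in P$ so that $A\cup Z\cup B$ is sorted by key, where $z$ has key $\zeta(z)$. Among equal keys put $A$ first, then $Z$ by number, then $B$. Extend the probe by choosing $X_Z$ uniformly among the objects with $\zeta=\beta(X_A)$. By tightness $X_A$, $X_Z$ and $X_B$ have equal keys at $X_P$, so
\begin{equation}\label{e:anchor}
X_A\prec_{X_P}X_Z\qquad\text{and}\qquad X_Z\prec_{X_P}X_B .
\end{equation}

\begin{defn}
The \textbf{anchors} of an outcome are the comparisons \eqref{e:anchor}, taken over all final gauges.
\end{defn}

\begin{lem}\label{l:anchors}
Every 3-concordant ranking system $T'$ on a set containing the classes disagrees with the lists on at least $w^3/(256D)$ comparisons.
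\end{lem}

\begin{proof}
Suppose $T'$ agrees with the lists on all anchors of some outcome. By transitivity it obeys all final gauges there. Applying Lemma \ref{l:force} to the rounds in reverse order, it obeys the three initial gauges. This contradicts Lemma \ref{l:root}(c). So, with probability one, $T'$ reverses some anchor.

A given comparison can be an anchor in at most one way. Indeed one of the two objects compared must lie in a class $Z$, which identifies the final gauge, and the class of the other identifies which half of \eqref{e:anchor} is meant. So it is an anchor with probability at most
\[
\frac{D}{w^2}\cdot\frac{256}{w}.
\]
A union bound over the comparisons reversed by $T'$ finishes the proof.
\end{proof}

\subsection{Conclusion: the exponential bound}
\begin{theorem}\label{th:main}
Let $0<\eps\le2^{-19}$, and put $\theta=2^{-\eps^{-1/30}/4}$. For all sufficiently large $n$ there is a ranking system $T$ on $n$ objects such that:
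\begin{enumerate}
\item[(a)] each pair of objects lies in at most $\theta\,(n-2)$ cyclic voter triangles, and in particular $\cyc(T)\le\theta$;
\item[(b)] $T$ is $\eps$-far from 3-concordant.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\ell\ge0$ be the largest integer with $2^{-30\ell-19}\ge\eps$. Then $2^{30\ell+49}>1/\eps$, so $2^\ell>\eps^{-1/30}/4$ and $1/N_\ell\le\theta$. The skeleton above has
\[
k=3+15\cdot\frac{12^\ell-1}{11}+3\cdot12^\ell\le6\cdot12^\ell
\]
classes. Given $n\ge kN_\ell^3$, let $w$ be the largest multiple of $N_\ell^3$ with $kw\le n$. Then $n<2kw\le12^{\ell+1}w$. Add $n-kw$ further objects, and let $T$ be the completion given by Lemma \ref{l:complete}.

By Lemmas \ref{l:complete} and \ref{l:nocycle}, the only cyclic triangles of $T$ are those of the initial skeleton. By Lemma \ref{l:root}(a), a pair lies in at most $w/N_\ell\le\theta(n-2)$ of them. This proves (a).

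There are fewer than $n^3/2$ comparisons, and $n^3<2^{11(\ell+1)}w^3$ because $12^3<2^{11}$. For every 3-concordant $T'$, Lemma \ref{l:anchors} now gives
\[
\dist(T,T')\ge\frac{w^3}{2^{19\ell+9}}\cdot\frac{2}{2^{11(\ell+1)}w^3}=2^{-30\ell-19}\ge\eps .
\]
This proves (b).
\end{proof}

\subsection{Consequences for rank-based linkage}
\noindent\textbf{Sheaves. }
The sheaf $\mathcal F_3$ of \cite{dgl} lives on the complex of vertices, edges and triangles of the line graph. Its sections over a subcomplex are the orientations which are acyclic on every triangle of that subcomplex. Its global sections are the 3-concordant ranking systems.

Theorem \ref{th:main} gives a section over a subcomplex which contains every edge, every enforcer, and all but a fraction $\theta$ of the voter triangles at each vertex. This section differs from every global section on at least a fraction $\eps$ of the edges.

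\medskip\noindent\textbf{Nearest neighbors. }
The in-sway of a pair, for complete rankings, counts the voter triangles in which that pair is the source. By (a), cyclic triangles take at most $\theta n$ triangles out of any such count, so they are tolerable in the sense of Section \ref{s:motivation}(b). What fails is the idea that the data can be cleaned at comparable cost. Recall that the $K$-nearest neighbor digraph has an arc from each object to each of its $K$ first choices.

\begin{cor}
Let $T$ be as in Theorem \ref{th:main}. For every 3-concordant $T'$ there is some $K\le n-2$ for which the $K$-nearest neighbor digraphs of $T$ and $T'$ differ in at least $\eps\binom n2$ arcs.
\end{cor}

\begin{proof}
Let $r_x(y)$ and $r'_x(y)$ be the ranks of $y$ at $x$ in the two systems. The arc from $x$ to $y$ lies in exactly one of the two digraphs for $|r_x(y)-r'_x(y)|$ values of $K\in\{1,\dots,n-2\}$. By an inequality of Diaconis and Graham \cite{dg}, the sum $\sum_y|r_x(y)-r'_x(y)|$ is at least the number of pairs ordered differently by $\prec_x$ and $\prec'_x$. Summing over $x$ gives at least $\eps\binom n2(n-2)$. Now average over $K$.
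\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The cost of verifying 3-concordance}\label{s:testing}

\subsection{Testing by triplet comparisons}
On a large data set one would check a hypothesis by asking a limited number of questions.

\begin{defn}
An \textbf{$\eps$-tester} for a property of ranking systems is a randomized algorithm which asks, adaptively, for the orientations of comparisons. It accepts each system with the property with probability at least $2/3$. It rejects each system which is $\eps$-far from the property with probability at least $2/3$.
\end{defn}

\subsection{Concordance is easy to test}
The next proof carries the acyclicity test of Bender and Ron \cite{br} over to the line graph.

\begin{prop}\label{p:easy}
For $0<\eps\le1/2$, concordance has an $\eps$-tester which asks $O(\eps^{-2}\log^3(1/\eps))$ comparisons and never rejects a concordant system.
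\end{prop}

\begin{proof}
Sample $m$ objects independently and uniformly. Find the ranking system induced on the sample by sorting, which takes $O(m^2\log m)$ comparisons. Reject if it has a directed cycle.

Suppose $T$ is $\eps$-far from concordant. Start with the set $F$ of all pairs. While some pair in $F$ has fewer than $\eps(n-2)/2$ in-neighbors in $F$, remove it. Then order all pairs, with the removed ones first in order of removal, and the final $F$ last. This order induces a concordant system.

That system reverses at most $\eps(n-2)/2$ arcs into each removed pair. Every other reversed arc has both ends in $F$, and there are at most $|F|(n-2)$ such arcs. Hence $\eps\le\eps/2+|F|/\binom n2$.

It follows that two independent uniform objects form a pair in $F$ with probability at least $\eps/4$. Also, for each $xy\in F$ there are at least $\eps(n-2)/4\ge\eps n/8$ objects $z$ such that $xz$ or $yz$ is an in-neighbor of $xy$ lying in $F$. So, except with probability at most
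\[
e^{-\eps\lfloor m/2\rfloor/4}+\binom m2e^{-\eps(m-2)/8},
\]
the sample contains a pair of $F$, and every sampled pair of $F$ has a sampled in-neighbor in $F$. In that case the sample has a directed cycle. The displayed bound is below $1/3$ for some $m=O(\eps^{-1}\log(1/\eps))$.
\end{proof}

\subsection{3-concordance is hard to test}
A tester need not exhibit a cyclic triangle in order to reject. To deal with this, we compare our example with a blow-up of a random sample of itself, in the spirit of Alon and Shapira \cite{as}.

\begin{theorem}\label{th:hard}
Let $0<\eps\le2^{-19}$ and let $n$ be sufficiently large. Every $\eps$-tester for 3-concordance on $n$ objects asks more than $\frac16\,2^{\eps^{-1/30}/24}$ comparisons in the worst case.
\end{theorem}

\begin{proof}
Take $T$ and $\theta$ from Theorem \ref{th:main}. Suppose a tester asks at most $q\le\theta^{-1/6}/6$ comparisons. Clearly $q\ge1$. Put $r=27q^2$, and assume $n\ge r$.

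For a map $\sigma:S\to S$ define a ranking system $T^\sigma$ as follows. An object $x$ first ranks the other objects of its own fiber of $\sigma$. It then ranks the other fibers, in the order which $\sigma(x)$ gives to their images in $T$. Within each fiber it ranks by number.

A triple meeting three fibers is oriented like its image in $T$. If exactly two of its objects share a fiber, that pair is a source. If all three do, the two lowest-numbered objects form a source. So $T^\sigma$ is 3-concordant whenever $\sigma(S)$ contains no cyclic triangle of $T$. Consider two random choices of $\sigma$.
\begin{enumerate}
\item[(i)] $\sigma$ is a uniform permutation of $S$. Then $T^\sigma$ is a copy of $T$, so the tester accepts with probability at most $1/3$.
\item[(ii)] $S_0$ is a uniform $r$-subset of $S$, and the values of $\sigma$ are independent and uniform in $S_0$. The set $S_0$ contains a cyclic triangle with probability at most $\binom r3\theta\le27^3q^6\theta/6<1/6$. So the tester accepts with probability greater than $2/3-1/6=1/2$.
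\end{enumerate}
Fix the random bits of the tester, and reveal $\sigma(x)$ only when $x$ is first mentioned. At most $3q$ objects are mentioned, so we may draw a sequence of $3q$ images in advance and use them in turn.

In case (i) this is a uniform sequence of distinct objects of $S$. In case (ii) it has a repetition with probability at most $\binom{3q}2/r<1/6$. Given that it has none, it is again uniform among sequences of distinct objects, by symmetry. On such a sequence the tester receives the same answers in both cases. So the two acceptance probabilities differ by less than $1/6$, a contradiction.
\end{proof}

\subsection{Exact verification}
Concordance is also no harder than 3-concordance when the whole table of ranks is given. Keep only the $n(n-2)$ arcs $xy\rightarrow xz$ for which $x$ ranks $z$ directly after $y$. They have the same transitive closure as the full orientation, so a topological sort decides concordance in $O(n^2)$ steps, which is linear in the size of the table.

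Deciding 3-concordance is at least as hard as detecting a triangle in a tripartite graph. Given such a graph, with parts $A,B,C$, assign lists as follows.
\begin{itemize}
\item Each $a\in A$ lists its non-neighbors in $C$, its neighbors in $B$, its neighbors in $C$, and its non-neighbors in $B$, in that order.
\item Each $b\in B$ lists its non-neighbors in $A$, its neighbors in $C$, its neighbors in $A$, and its non-neighbors in $C$, in that order.
\item Each $c\in C$ lists $A$ before $B$.
\end{itemize}
Complete the lists as in Lemma \ref{l:complete}, whose proof uses neither (U) nor the sizes of the classes. Since $a\prec_c b$ always holds, the triple $a,b,c$ is cyclic exactly when $b\prec_a c$ and $c\prec_b a$. This happens exactly when it is a triangle of the graph. The table is built in $O(n^2)$ steps.

\subsection{Open problems}
\subsubsection{The true order of $\delta(\eps)$}
We have proved no bound matching \eqref{e:main}. Is $1/\delta(\eps)$ at most exponential in a power of $1/\eps$, or does it grow like a tower?

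\subsubsection{Longer cycles}
Proposition \ref{p:easy} forbids all directed cycles, and Theorem \ref{th:hard} forbids those of length three. What is the cost of testing for the absence of directed cycles of length at most $k$, for fixed $k\ge4$? Our proof does not settle this, because the fan exercises no control over 4-cycles.

\subsubsection{Short lists}
Rank-based linkage is usually run on the $K$ nearest neighbors of each object, with $K$ much smaller than $n$. Our example needs lists whose length is exponential in a power of $1/\eps$. What is the best stability theorem for lists of length $K$, as a function of both $\eps$ and $K$?

\end{document}
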